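# Optimal (s, S) Policies Lie Near Optimal (r, Q) Policies When Costs Are Convex and Demand Variance Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Federgruen bound every optimal order-up-to level by the largest inventory position whose one-period cost does not exceed the minimum average cost. We ask how far below this bound the optimum can lie. Let demands $D$ be i.i.d. nonnegative integers with finite variance, and put $\ell=ED^2/ED$. For every convex one-period cost function and every fixed order cost, the distance is less than $\ell(22+5\ln\ell)$. For every demand distribution, its worst-case value is at least $(\ell-1)/2$. The average-cost optimal policies therefore lie near the solution of the simpler $(r,Q)$ problem. Given that solution, one of them is found with at most $\ell(25+5\ln\ell)$ policy evaluations. For bounded demands and linear costs, the number of arithmetic operations is polynomial in the largest lead time demand and the logarithm of the cost ratios.

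---

An $(s,S)$ policy raises the inventory position to $S$ whenever it is at or below $s$. Zheng and Federgruen (1991) showed that every optimal order-up-to level $S^*$ satisfies
$$S^*\le \bar S^*=\max\{y:G(y)\le c^*\},$$
where $G$ is the one-period cost function and $c^*$ the minimum average cost. Their algorithm examines every level from a minimizer $y^*$ of $G$ up to $\bar S^*$. With linear holding and backlogging costs, the number of these levels grows like the square root of the fixed cost $K$.

Their numerical results suggest that much of this range is irrelevant. In their 24 test problems $S^*$ moves erratically with the mean demand, yet $\bar S^*-S^*$ never exceeds 1.08 times that mean. Is the upper bound always close to being a lower bound as well?

We show that it is when $G$ is convex and demand has finite variance. The gap is less than $\ell(22+5\ln\ell)$, with $\ell=ED^2/ED$, whatever $G$ and $K$ may be. The order of this bound is right, up to the logarithm, for each demand distribution with $\ell\ge2$. Neither convexity nor finite variance can be dropped. We also locate $\bar S^*$ and an optimal reorder level to within $\ell$ units by solving an $(r,Q)$ problem of the kind treated by Federgruen and Zheng (1992). The number of policy evaluations needed for exact optimization thus depends on two moments of demand only.

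The exact methods of Veinott and Wagner (1965), Federgruen and Zipkin (1984), Zheng and Federgruen, and Feng and Xiao (2000) search ranges that grow without bound in $K$. The limiting behavior of optimal policies for a *fixed* demand distribution goes back to Roberts (1962), and underlies the approximation of Ehrhardt (1979). That analysis uses the convergence of the renewal density, which can be arbitrarily slow for given moments. Our proof uses instead the expected number of renewals in a window whose length is an independent demand. We show that this quantity converges at a rate governed by $\ell$ alone.

Section 1 introduces the notation. Section 2 derives the renewal estimate and the bounds, and Section 3 the algorithm. Section 4 gives examples, and Section 5 discusses continuous review and discounting. The Appendix relates the arguments to earlier work.

## 1. NOTATION AND PRELIMINARIES

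We consider a periodic review system with backlogging, under the long-run average cost criterion. One-period demands are independent copies of a nonnegative integer random variable $D$. Let

- $\mu=ED>0$ and $\ell=ED^2/\mu\ge1$, both finite unless stated otherwise;
- $K>0$ be the fixed order cost;
- $G(y)$ be the expected one-period cost at inventory position $y$, convex on the integers, with $G(y)\to\infty$ as $|y|\to\infty$;
- $y^*$ be the smallest minimizer of $G$.

Lead times are absorbed in $G$, and no relation between $G$ and $D$ is assumed. For all integers $j$, put $m(j)=\sum_{t\ge0}\Pr\{D_1+\dots+D_t=j\}$ and $M(j)=\sum_{v<j}m(v)$. The average cost of a policy with integers $s<S$ is
$$c(s,S)=\Big[K+\sum_{j=0}^{S-s-1}m(j)G(S-j)\Big]\Big/M(S-s),\tag{1}$$
and its minimum $c^*>G(y^*)$ is attained; see Zheng and Federgruen.

For $j\ge1$, $M(j)$ is the expected time until cumulative demand exceeds $j-1$. Thus
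$$M(j)=1+EM(j-D),\qquad j\ge1.\tag{2}$$
Lorden (1970) proved that the expected excess at first passage above any nonnegative level is at most $\ell$. With Wald's identity this gives
$$j\le\mu M(j)\le j+\ell-1,\qquad j\ge0,\tag{3}$$
and hence
$$\big|\mu[M(j+k)-M(j)]-k\big|\le\ell-1,\qquad j,k\ge0.\tag{4}$$

For $c>G(y^*)$, write $\{y:G(y)\le c\}=\{s_c+1,\dots,S_c\}$, and define
$$\varphi_c(y)=(c-G(y))^+,\qquad F_c(S)=\sum_{j\ge0}m(j)\varphi_c(S-j).$$
By (1),
$$F_c(S)-K=M(S-s_c)\,[c-c(s_c,S)],\qquad s_c<S\le S_c.\tag{5}$$
When $c=c^*$ we write $s^*,\bar S^*,\varphi,F$ for $s_c,S_c,\varphi_c,F_c$. The function $\varphi$ is concave on $\{s^*+1,\dots,\bar S^*\}$ and positive at the interior points of this interval.

Our first lemma is essentially known (Zheng and Federgruen 1991, Zheng 1991). Its proof does not use the second moment.

**Lemma 1.**

a. *$F_c$ attains its maximum on $\{s_c+1,\dots,S_c\}$. This maximum equals $K$ if and only if $c=c^*$.*

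b. *$S$ is an optimal order-up-to level if and only if $s^*<S\le\bar S^*$ and $F(S)=K$. In that case $(s^*,S)$ is optimal and $S\ge y^*$.*

**Proof.** a. We have $F_c(S)=0$ for $S\le s_c$, and $F_c(S)=\varphi_c(S)+EF_c(S-D)$ for all $S$. For $S>S_c$, $F_c(S)$ is therefore an average of values at smaller arguments. This proves the first assertion.

Every policy satisfies
$$\sum_{j=0}^{S-s-1}m(j)[c-G(S-j)]\le F_c(S).\tag{6}$$
If $\max F_c\le K$, then (6) shows that every policy costs at least $c$, and more than $c$ if $\max F_c<K$. If $\max F_c\ge K$, then (5) gives a policy that costs at most $c$, and less than $c$ if $\max F_c>K$.

b. Sufficiency and the optimality of $(s^*,S)$ follow from (5). If $(s,S)$ is optimal, the left side of (6) equals $K$ at $c=c^*$, so (6) is an equality. Since $m(0)>0$, this forces $G(S)\le c^*$. Finally, if $s^*<S<y^*$, then $\varphi(y+1)\ge\varphi(y)$ for all $y\le S$, strictly at $y=S$. Hence $F(S+1)>F(S)$, and $S$ is not optimal. ∎

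Now define $\hat c$ by
$$\sum_y(\hat c-G(y))^+=\mu K,\tag{7}$$
and put $\hat s=s_{\hat c}$ and $\hat S=S_{\hat c}$. Then $r=\hat s$, $Q=\hat S-\hat s$ minimizes the $(r,Q)$ cost function
$$\Big[\mu K+\sum_{y=r+1}^{r+Q}G(y)\Big]\Big/Q,$$
and $\hat c$ is the minimum. The renewal function is not needed to compute these quantities.

## 2. PROPERTIES OF THE RENEWAL FUNCTION AND BOUNDS FOR $s^*$ AND $S^*$

We first locate $s^*$ and $\bar S^*$.

**Lemma 2.** *We have $c^*\le\hat c$, $\ \hat s\le s^*<\hat s+\ell$, and $\hat S-\ell<\bar S^*\le\hat S$.*

**Proof.** By (3), the average of $F(1),\dots,F(n)$ tends to $\sum_y\varphi(y)/\mu$ as $n\to\infty$. Since $F\le K$, we get $\sum_y\varphi(y)\le\mu K$. Thus $c^*\le\hat c$, $\hat s\le s^*$ and $\bar S^*\le\hat S$.

The function $\varphi$ is the integral, over $0\le t<\varphi(y^*)$, of the indicators of the intervals $\{\varphi>t\}$. Applying (4) to each interval gives
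$$\mu K=\mu\max F\le\sum_y\varphi(y)+(\ell-1)\varphi(y^*).$$
Let $W=\bar S^*-s^*$. By (7), $\mu K\ge\sum_y\varphi(y)+W(\hat c-c^*)$. Hence
$$\hat c-c^*\le(\ell-1)\varphi(y^*)/W.$$

Both $s^*$ and $\bar S^*+1$ are within distance $W$ of $y^*$, and $G$ exceeds $c^*$ at both. By convexity, at $k\ge0$ units beyond either point, $G$ exceeds $c^*+k\varphi(y^*)/W$. It can be at most $\hat c$ there only if $k<\ell-1$. ∎

To locate $S^*$ we shall compare it with $S^*+D$. This leads to the quantity
$$\varepsilon(j)=1-E[M(j+D)-M(j)],\qquad j\ge1.$$
Write $\ln^+x=\max(\ln x,0)$.

**Lemma 3.** *Let $I$ consist of $n$ consecutive positive integers. Then*

a. $\sum_{j\in I}\varepsilon(j)\le\ell$;

b. $\big|\sum_{j\in I}j\,\varepsilon(j)\big|\le n\ell\,[13+5\ln^+(2\ell/n)]$.

*In particular, $|\varepsilon(j)|\le\ell\,[13+5\ln(2\ell)]/j$, whether or not $D$ is periodic.*

**Proof.** a. If $I=\{a+1,\dots,a+n\}$, then by (4),
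$$\sum_{j\in I}[1-\varepsilon(j)]=E\sum_{v=1}^{D}[M(a+n+v)-M(a+v)]\ge n-\ell.$$

b. We may assume that $D$ is bounded and $\Pr\{D=1\}>0$. Indeed, replace $D$ by $\min(D,L)$ with probability $1-1/L$, and by 1 otherwise. As $L\to\infty$, the two moments and each $M(j)$ converge to their original values. So does each $\varepsilon(j)$, by (3) and dominated convergence.

Let $P(z)=Ez^D$ and $R(z)=\mu^{-1}\sum_{v\ge0}\Pr\{D>v\}z^v$. Then $1-P=\mu(1-z)R$, and $R$ generates a probability distribution with mean $(\ell-1)/2$. Since $\Pr\{D=1\}>0$, the polynomial $R$ has no zero in the closed unit disk.

On the unit circle write $z=e^{i\theta}$ with $|\theta|\le\pi$, and let $u=|\sin(\theta/2)|$, so that $|1-z|=2u$. Primes denote derivatives in $\theta$. Put
$$\psi=2E(1-\cos\theta D),\qquad B=\frac{\psi}{1-P},\qquad T=\frac{\psi}{4\mu u^2}=\frac1\mu E\,\frac{\sin^2(D\theta/2)}{\sin^2(\theta/2)}.$$
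By (2), $\varepsilon(j)=E[2M(j)-M(j+D)-M(j-D)]$. We use this formula to extend $\varepsilon$ to all integers. Since $\sum_jM(j)z^j=z/[(1-z)(1-P)]$ inside the disk,
$$f(\theta):=\sum_j\varepsilon(j)z^j=\frac{zB}{1-z}=-\frac TR.$$
The identity extends to the circle, with geometric convergence, because $T$ is a Laurent polynomial in $z$ and $R$ has no zero in the closed disk.

The Fourier coefficients of $f'$ are $ij\varepsilon(j)$, and $|\sum_{j\in I}z^{-j}|\le\min(n,1/u)$. Therefore
$$\frac1n\Big|\sum_{j\in I}j\varepsilon(j)\Big|\le\frac1{2\pi}\int_{-\pi}^{\pi}|f'|\min\Big\{1,\frac1{nu}\Big\}\,d\theta.\tag{8}$$
We split the integral at $u_0=1/(2\ell)$.

i. *The range $u\le u_0$.* Here $|R|\ge1-u(\ell-1)\ge1/2$. Also $|R'|\le\ell/2$ and $0\le T\le\ell$. Thus $|f'|\le2|T'|+2\ell^2$.

For an integer $k\ge2$, the function $\sin^2(k\theta/2)/\sin^2(\theta/2)$ is log-concave between consecutive zeros, because $|\sin(k\theta/2)|\le ku$. Its central arch has height $k^2$. An arch whose endpoint nearest to 0 is $\pm2\pi v/k$, $v\ge1$, and which does not contain 0, has $u\ge2v/k$ throughout. Its height is thus at most $k^2/(4v^2)$. The total variation around the circle is therefore at most $2k^2(1+\pi^2/12)<4k^2$. For $k=0,1$ it is zero. It follows that $\int|T'|\,d\theta\le4\ell$.

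The range has length at most $\pi/\ell$, so it contributes at most $(1+4/\pi)\ell$ to (8).

ii. *An average bound for $B'$.* Since $\psi=2\operatorname{Re}(1-P)$, we have $|B|\le2$. By the Cauchy–Schwarz inequality and $\sin^2x\le2(1-\cos x)$, we have $|\psi'|\le2(\mu\ell\psi)^{1/2}$. Also $|P'|\le\mu$. For $\theta\ne0$, let
$$H=\frac{\psi}{|1-P|^2}=2\operatorname{Re}\frac1{1-P}.$$
Then
$$|B'|\le2(\mu\ell H)^{1/2}+\mu H\le\ell+2\mu H.$$

Although $H$ may have high peaks, its averages are controlled by (3). The function
$$\Phi(z)=\frac1{1-P(z)}-\frac1{\mu(1-z)}$$
is analytic on the closed disk, and $H=2\operatorname{Re}\Phi+1/\mu$ on the circle. For $0<\rho<1$,
$$\mu\Phi(\rho)=\frac{1-R(\rho)}{(1-\rho)R(\rho)}=(1-\rho)\sum_{j\ge1}[\mu M(j)-j]\rho^{j-1},\tag{9}$$
which is at most $\ell-1$. Poisson's formula now yields
$$\frac1{2\pi}\int_{-\pi}^{\pi}|B'|\,\frac{1-\rho^2}{(1-\rho)^2+4\rho u^2}\,d\theta\le\ell+4(\ell-1)+2\le5\ell.$$

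Given $t>0$, choose $\rho$ so that $(1-\rho)/(2\sqrt\rho)=t$. The kernel then equals $t\sqrt{1+t^2}/(t^2+u^2)$, which is at least $1/(2t)$ for $u\le t$. Hence $(2\pi)^{-1}\int_{u\le t}|B'|\,d\theta\le10\ell t$. Integrating over level sets, we obtain for every nonincreasing function $w\ge0$
$$\frac1{2\pi}\int_{-\pi}^{\pi}|B'|\,w(u)\,d\theta\le10\ell\int_0^\infty w(t)\,dt.\tag{10}$$

iii. *The range $u>u_0$.* From $f=zB/(1-z)$ we get
$$|f'|\le\frac{|B'|}{2u}+\frac1{2u^2}.$$
The second term contributes at most $1/(\pi u_0)=2\ell/\pi$ to (8). For the first, apply (10) with $w(t)=(2t)^{-1}\min\{1,1/(nt)\}$ for $t\ge u_0$ and $w(t)=w(u_0)$ for $t<u_0$. The integral of $w$ is $1+\frac12\ln(2\ell/n)$ if $n\le2\ell$, and $2\ell/n<1$ otherwise. The contribution is thus at most $10\ell+5\ell\ln^+(2\ell/n)$.

Since $11+6/\pi<13$, part b follows. ∎

The next lemma turns the optimality of $S$ into a family of inequalities for $M$. Let
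$$\kappa=\frac{G(s^*)-G(s^*+1)}{c^*-G(y^*)}.$$

**Lemma 4.** *Let $S$ be an optimal order-up-to level with $g=\bar S^*-S\ge1$, and let $\Delta=S-s^*$. There are weights $\omega(1),\dots,\omega(\Delta)\ge0$ such that*

a. *$\omega$ is nondecreasing on $\{1,\dots,\Delta-1\}$, $\ \sum_j\omega(j)=\Delta+g$, and $\max\omega\le1+\kappa(\Delta+g)$;*

b. *for every integer $k\ge0$,*
$$\sum_{j=1}^{\Delta}\omega(j)[M(j+k)-M(j)]\le\frac k\mu\Big(\Delta+\frac k2+\ell\Big).\tag{11}$$

**Proof.** We have $\varphi(S)>0$: either $S$ is an interior point of $\{s^*+1,\dots,\bar S^*\}$, or $S=s^*+1$ and $K=m(0)\varphi(S)$. Put $h=\varphi(S)/g$ and
$$\omega(j)=1+[\varphi(S-j+1)-\varphi(S-j)]/h.$$
For $j<\Delta$, concavity shows that the bracket is nondecreasing in $j$ and at least $[\varphi(\bar S^*)-\varphi(S)]/g\ge-h$. For $j=\Delta$ it equals $\varphi(s^*+1)\ge0$. The brackets sum to $\varphi(S)=hg$, and none exceeds $G(s^*)-G(s^*+1)$.

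Define
$$\chi(y)=\sum_{j=1}^{\Delta}\omega(j)\mathbf 1\{y>S-j\}-(y-s^*)^+.$$
For $y\le S$ we have $h\chi(y)=\varphi(y)$. In particular, $\varphi(y^*)=h\chi(y^*)\le h(\Delta+g)$. This bounds $1/h$ and completes part a.

For $y>S$ we have $h\chi(y)=h(\bar S^*-y)\le\varphi(y)$. The inequality follows from concavity if $y\le\bar S^*$ and is trivial otherwise. Hence, by Lemma 1,
$$h\sum_vm(v)\chi(S+k-v)\le F(S+k)\le K,$$
with equality throughout for $k=0$. The sum on the left equals
$$\sum_{j=1}^\Delta\omega(j)M(j+k)-\sum_{j=1}^{\Delta+k}M(j).$$
Subtracting the case $k=0$ bounds the left side of (11) by $\sum_{j=\Delta+1}^{\Delta+k}M(j)$. Now apply (3). ∎

**Theorem 1.**

a. *Let $G$ be convex and $\ell<\infty$, and put $\lambda=\min\{\ell,\,1+\kappa\ell\}$. Every optimal order-up-to level $S^*$ satisfies*
$$0\le\bar S^*-S^*<\ell(22+5\ln\lambda)\le\ell(22+5\ln\ell).$$

b. *Fix any demand distribution with $0<\mu<\infty$, and let $S^*$ denote the largest optimal order-up-to level. The supremum of $\bar S^*-S^*$ over all $K>0$ and all $G(y)=\max(y,-py)$, $p>0$, is at least $(\ell-1)/2$. It is infinite if $ED^2=\infty$.*

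**Proof.** a. Let $A=\ell[13+5\ln(2\lambda)]$, and suppose that $g=\bar S^*-S^*\ge A+5\ell$. We use (11) twice.

First take $k=g$. By (4),
$$(\Delta+g)(g-\ell)\le g(\Delta+g/2+\ell),$$
that is, $g(g-4\ell)\le2\ell\Delta$. Hence
$$g/\Delta\le2\ell/(A+\ell).\tag{12}$$

Next take $k=D$ and compute expectations. This gives $\sum_j\omega(j)[1-\varepsilon(j)]\le\Delta+3\ell/2$, so
$$g\le\frac{3\ell}2+\sum_{j=1}^{\Delta}\omega(j)\varepsilon(j).\tag{13}$$

To bound the sum, let $I_t=\{j:\omega(j)>t\}$ and $n_t=|I_t|$ for $0\le t<\max\omega$. By Lemma 4a, $I_t$ is an interval ending at $\Delta-1$ or $\Delta$, and $\int n_t\,dt=\Delta+g$. Moreover,
$$\Delta\sum_{j\in I_t}\varepsilon(j)=\sum_{j\in I_t}j\varepsilon(j)+\sum_{v=\min I_t}^{\Delta-1}\ \sum_{j\in I_t,\,j\le v}\varepsilon(j).$$
The index $v$ takes at most $n_t$ values. By the two parts of Lemma 3,
$$\Delta\sum_{j\in I_t}\varepsilon(j)\le n_t\ell\,[14+5\ln^+(2\ell/n_t)].\tag{14}$$

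Consider the mean of $\ln^+(2\ell/n_t)$ under the probability measure $n_t\,dt/(\Delta+g)$. It is at most $\ln(2\ell)$ because $n_t\ge1$. By Jensen's inequality, Lemma 4a and $g\ge2\ell$, it is also at most
$$\ln\Big(1+\frac{2\ell\max\omega}{\Delta+g}\Big)\le\ln(2+2\kappa\ell).$$
The mean is thus at most $\ln(2\lambda)$. Integrating (14) over $t$ and using (12), we find
$$\sum_j\omega(j)\varepsilon(j)\le(1+g/\Delta)(A+\ell)\le A+3\ell.$$
Then (13) gives $g\le A+4.5\ell$, a contradiction. Hence $g<A+5\ell<\ell(22+5\ln\lambda)$.

b. Fix $j\ge1$, let $b=\lceil\mu M(j)\rceil-1\ge j-1$, and choose $c$ with $b<c<\mu M(j)$. Take $p=c/L$ for a positive integer $L$, and $K=\max F_c$. By Lemma 1, $c^*=c$ and $\bar S^*=b$. For $j\le S\le b$,
$$F(S)-F(S-1)=\frac cL[M(S+L)-M(S)]-M(S).$$
By the elementary renewal theorem, this tends to $c/\mu-M(S)<0$ as $L\to\infty$. For large $L$, therefore, $S^*\le j-1$ and $\bar S^*-S^*\ge\mu M(j)-j$.

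Identity (9) holds for every distribution with finite positive mean. It shows that an average of the numbers $\mu M(j)-j$ tends to $(\ell-1)/2$, finite or not, as $\rho\uparrow1$. Their supremum is at least this limit. ∎

With a linear backlogging cost rate $p$ we have $\kappa\le p/[c^*-G(y^*)]$. The gap is then below $26\ell$ as soon as $c^*-G(y^*)\ge p\ell$, which holds for all sufficiently large $K$. We have not determined whether the logarithm can be removed in general.

**Corollary 1.** *Under the assumptions of Theorem 1a, every optimal policy $(s,S)$ satisfies*
$$\hat S-\ell(23+5\ln\ell)<S\le\hat S,\qquad \hat s-\ell<s<\hat s+2\ell.$$

**Proof.** The bounds on $S$ combine Theorem 1a with Lemma 2. For $s$, recall that (6) is an equality at an optimal policy. Hence $m(S-y)=0$ whenever $s<y\le s^*$ or $s^*+2\le y\le s$. By (4), $m$ vanishes on at most $\ell-1$ consecutive nonnegative integers. Thus $s^*-\ell<s\le s^*+\ell$, and Lemma 2 applies. ∎

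## 3. THE ALGORITHM AND ITS COMPLEXITY

The bounds allow a staircase search like that of Zheng and Federgruen to start near its destination. Let $\gamma=\lceil\ell(23+5\ln\ell)\rceil$.

**Algorithm**

```
Step 0. Solve (7) for ĉ, ŝ and Ŝ;  s := ŝ;  c⁰ := ĉ.

Step 1. For S := max(y*, Ŝ − γ + 1) to Ŝ do
          if G(S) ≤ c⁰ and c(s, S) ≤ c⁰ then
          begin
            while c(s, S) < G(s + 1) do s := s + 1;
            S⁰ := S;  c⁰ := c(s, S)
          end.
```

We claim that $s=s_{c^0}$ and $c^0\ge c^*$ at the start of each pass. Initially this follows from Lemma 2. Suppose that the *while* test succeeds. Then $G(s+1)>c(s,S)>G(y^*)$, so $s+1<y^*\le S$. By (1), $c(s,S)$ is an average of $G(s+1)$ and $c(s+1,S)$, with positive weight on the latter. Hence
$$c(s+1,S)\le c(s,S)<G(s+1).$$
On leaving the *while* loop we therefore have $G(s)>c(s,S)\ge G(s+1)$. This restores the claim. It is also clear that $c^0$ never increases.

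By Corollary 1 and Lemma 1b, Step 1 reaches an optimal level $S$. For this level $G(S)\le c^*\le c^0$. Moreover, $F_c(S)$ is strictly increasing in $c\ge c^*$ and equals $K$ at $c^*$. By (5), the *if* test succeeds. After the update, (5) gives $F_{c^0}(S)=K$, so $c^0=c^*$.

### Complexity of the Algorithm

Step 1 needs at most one evaluation of $c(\cdot,\cdot)$ for each value of $S$ and one for each increase of $s$. Since $s=s_{c^0}\le s^*<\hat s+\ell$, there are fewer than $\gamma+\ell$ evaluations in all.

We next count elementary operations, assigning unit cost to arithmetic operations and comparisons as Zheng and Federgruen do. Assume that $D\le d$, that $G$ is affine on $y\le0$ and on $y\ge d$, and that the demand probabilities and $G(-1),\dots,G(d+1)$ are given. This covers linear holding and backlogging costs when demand over a lead time plus one period is at most $d$. Let $a>0$ be the smaller of the two outer absolute slopes of $G$, and put
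$$N=d+2+\big\lceil(2\mu K/a)^{1/2}\big\rceil.$$
By (7), $\hat s$ and $\hat S$ lie in $[-N,N]$. For this count, $N$ and $\gamma$ may be replaced by upper bounds of the same order, found by doubling. The work has three components.

i. *Step 0.* We have $G(y)\le\hat c$ if and only if $\sum_{|x|\le N}(G(y)-G(x))^+\le\mu K$. After $O(d)$ preprocessing, any sum of consecutive values of $G$ takes $O(1)$ operations. One such test therefore takes $O(\log N)$ operations, by bisection for the ends of the level set. Two outer bisections give $\hat s$ and $\hat S$, and hence $\hat c$. The total is $O(d+\log^2N)$.

ii. *The evaluations.* Let $V(j)=\sum_{v\le j}M(v)$, so that $M(j)=V(j)-V(j-1)$. Summing by parts twice, we can write the numerator of (1) as
$$K+G(s)M(S-s)+[G(s+1)-G(s)]V(S-s)+\sum_{v>s}[G(v+1)-2G(v)+G(v-1)]V(S-v).$$
Only $0\le v\le d$ contributes to the last sum. Given the values of $V$, all evaluations together take $O(d\gamma)$ operations.

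iii. *The values of $V$.* The required arguments lie in two blocks of $O(\gamma+d)$ consecutive integers, none larger than $2N$. The generating function of $V$ is $z/[(1-z)^2(1-P(z))]$, so $V$ satisfies a linear recurrence of order at most $d+2$. The start of a block is reached in $O(d^2\log N)$ operations, by repeated squaring modulo the characteristic polynomial (Fiduccia 1985). Each further term takes $O(d)$ operations.

Since $\ell\le d<N$, we have $d\gamma=O(d^2\log N)$. We have proved the following.

**Theorem 2.** *Let $G$ be convex and $\ell<\infty$.*

a. *The algorithm ends with an optimal policy $(s,S^0)$ and with $c^0=c^*$.*

b. *After solving the $(r,Q)$ problem, it evaluates at most $\ell(25+5\ln\ell)$ policies.*

c. *If $D\le d$ and $G$ is affine on $y\le0$ and on $y\ge d$, the whole computation can be done in $O(d^2\log N+\log^2N)$ elementary operations.*

For fixed $D$ and $G$ as in part c, the count is $O(\log^2K)$ as $K\to\infty$. A scan from $y^*$ to $\bar S^*$ makes order $\sqrt K$ policy evaluations. Part c is not a bound on bit operations, since the exact rational values of $V$ can be long.

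## 4. NUMERICAL EXAMPLES

Table I takes eight of the Poisson problems reported by Zheng and Federgruen, including the one with the largest ratio of gap to mean. Here $\ell=\mu+1$.

**Table I.** The Gap in Eight Published Test Problems

| $\mu$ | 10 | 22 | 23 | 30 | 45 | 61 | 63 | 75 |
|---|---|---|---|---|---|---|---|---|
| $S^*$ | 40 | 68 | 52 | 66 | 97 | 131 | 73 | 86 |
| $\bar S^*$ | 45 | 73 | 75 | 87 | 112 | 138 | 141 | 154 |
| $\bar S^*-S^*$ | 5 | 5 | 23 | 21 | 15 | 7 | 68 | 68 |

The gaps are on the scale of $\ell$, but our constants are too large to shorten the range of $S$ in problems this small. That range shrinks only when $\hat S-y^*\ge\gamma$. Three exact examples show the limits of the results.

**Example 1 (convexity is needed).** Let $D$ equal 1 or 2 with equal probability, so that $\ell=5/3$, and let $K=1$. Put $G(0)=0$, $G(y)=1-1/(5n)$ for $1\le y\le n$, and $G(y)=2$ elsewhere. Then $-G$ is unimodal and all the assumptions of Zheng and Federgruen hold. The optimality criterion of Lemma 1 applies at $c=1$, since it needs only that $\{G\le c\}$ be a finite interval.

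We have $F_1(0)=1$, while for $1\le S\le n$,
$$F_1(S)=m(S)+M(S)/(5n)\le 3/4+1/5<1.$$
Thus $c^*=1$, $S^*=0$ and $\bar S^*=n$, with $n$ arbitrary.

**Example 2 (a whole interval of optima).** Let $D$ be uniform on $\{1,\dots,d\}$, $K=d$, and $G(y)=\max(y,-(d+1)y)$. The equation $F_d(S)=d-S+EF_d(S-D)$ gives $F_d(S)=d$ for $0\le S\le d$, by induction. Every level from $y^*=0$ to $\bar S^*=d$ is optimal, and the gap reaches $d=(3\ell-1)/2$.

**Example 3 (the rate in Lemma 3).** Let $\Pr\{D=1\}=q$ and $\Pr\{D=2\}=1-q$, so that $\ell\le2$. Then
$$m(j)=\frac{1-(q-1)^{j+1}}{2-q},\qquad \varepsilon(j)=q(q-1)^{j+1}.$$
The convergence of $m(j)$ is not uniform in $q$, whereas that of $\varepsilon(j)$ is. The choice $q=1/j$ shows that the uniform rate $1/j$ cannot be improved.

## 5. CONTINUOUS REVIEW AND DISCOUNTING

Under continuous review with compound Poisson demand and a fixed lead time, the average cost again has the form (1). Here $G$ is the expected cost rate, $K$ is multiplied by the arrival rate, and $D$ is the demand of a single customer. For convex $G$, Theorems 1 and 2 apply unchanged. The bound on the gap then depends on individual demand sizes only, and not on the arrival rate or the lead time.

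Theorem 1a does not extend to a discount factor $\beta<1$. With the discount renewal density in place of $m$, we have $F(S)=\varphi(S)+\beta EF(S-D)$, and the argument of Lemma 1 still gives $F\le F(S^*)=K$. Hence $c^*-G(S^*)\ge(1-\beta)K$. If the increments of $G$ are at most $h$, then $\bar S^*-S^*>(1-\beta)K/h-1$, which is unbounded in $K$.

## APPENDIX

### Comparison With Existing Results

The use of a random order-up-to level comes from Lemma 2b of Zheng and Federgruen. They lower $S$ by one truncated demand to obtain their upper bound. We raise it by an independent demand. The next demand does not undo this shift, and Lemma 3 controls the resulting error. Lorden's inequality alone yields the relation $g(g-4\ell)\le2\ell\Delta$, which still allows the gap to grow like $\sqrt{\ell\Delta}$.

The inequality $c^*\le\hat c$ is the familiar comparison with batch ordering policies; see Zheng and Chen (1992). Feng and Xiao use a trial value of the average cost to shorten the search. Hu (2026) uses the condition $G(S^*)\le c^*$ and shifted order cycles to obtain cost guarantees for distribution systems. To our knowledge, none of these works bounds $\bar S^*-S^*$ independently of the costs.

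Uniform versions of Blackwell's theorem, such as those of Chi (2007) and Tsirelson (2012), impose conditions that keep the distributions away from a change of span. Lemma 3 needs no such condition, because its window is random. The closest analogue that we know concerns symmetric distributions: their $n$-fold and $(n+2)$-fold convolutions are within Kolmogorov distance $C/n$, with $C$ absolute (Zaitsev 1988; see also Götze and Zaitsev 2018). That result, which rests on a method of Arak, is not used here.

## REFERENCES

CHI, Z. 2007. Uniform Convergence of Exact Large Deviations for Renewal Reward Processes. arXiv:0707.4596.

EHRHARDT, R. 1979. The Power Approximation for Computing (s, S) Inventory Policies. *Mgmt. Sci.* **25**, 777–786.

FEDERGRUEN, A., AND Y.-S. ZHENG. 1992. An Efficient Algorithm for Computing an Optimal (r, Q) Policy in Continuous Review Stochastic Inventory Systems. *Opns. Res.* **40**, 808–813.

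FEDERGRUEN, A., AND P. ZIPKIN. 1984. An Efficient Algorithm for Computing Optimal (s, S) Policies. *Opns. Res.* **32**, 1268–1285.

FENG, Y., AND B. XIAO. 2000. A New Algorithm for Computing Optimal (s, S) Policies in a Stochastic Single Item/Location Inventory System. *IIE Trans.* **32**, 1081–1090.

FIDUCCIA, C. 1985. An Efficient Formula for Linear Recurrences. *SIAM J. Comput.* **14**, 106–112.

GÖTZE, F., AND A. YU. ZAITSEV. 2018. Estimates for the Closeness of Convolutions of Probability Distributions on Convex Polyhedra. arXiv:1812.07473.

HU, M. 2026. A 5/2 Guarantee for Echelon Stock (s, S) Policies in One-Warehouse Multi-Retailer Systems. arXiv:2611.22468.

LORDEN, G. 1970. On Excess Over the Boundary. *Ann. Math. Statist.* **41**, 520–527.

ROBERTS, D. 1962. Approximations to Optimal Policies in a Dynamic Inventory Model. In *Studies in Applied Probability and Management Science*, K. Arrow, S. Karlin and H. Scarf (eds.). Stanford University Press, Stanford, Calif.

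TSIRELSON, B. 2012. From Uniform Renewal Theorem to Uniform Large and Moderate Deviations for Renewal-Reward Processes. arXiv:1207.1290.

VEINOTT, A., AND H. WAGNER. 1965. Computing Optimal (s, S) Inventory Policies. *Mgmt. Sci.* **11**, 525–552.

ZAITSEV, A. YU. 1988. Estimates for the Closeness of Successive Convolutions of Multidimensional Symmetric Distributions. *Probab. Theory Relat. Fields* **79**, 175–200.

ZHENG, Y.-S. 1991. A Simple Proof for Optimality of (s, S) Policies in Infinite-Horizon Inventory Systems. *J. Appl. Prob.* **28**, 802–810.

ZHENG, Y.-S., AND F. CHEN. 1992. Inventory Policies With Quantized Ordering. *Naval Res. Logist.* **39**, 285–305.

ZHENG, Y.-S., AND A. FEDERGRUEN. 1991. Finding Optimal (s, S) Policies Is About as Simple as Evaluating a Single Policy. *Opns. Res.* **39**, 654–665.
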